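# On Lifted Cover Inequalities: Maximal Lifting of Any Cover in Subquadratic Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli showed how to lift any cover of a 0-1 knapsack constraint in $O(n\log c)$ time, where $n$ is the number of variables and $c$ is the size of the cover. Their inequality need not define a facet. We give a procedure that strengthens it until no coefficient can be increased. If the cover is minimal, the result always defines a facet. With unit-cost arithmetic, the procedure takes $O(n\log c+c^{1.9996})$ expected time, which improves Zemel's $O(nc)$ bound for obtaining some lifted facet from a given minimal cover. Deterministic versions take $O(n\log c)$ time when the resulting coefficients are small. For non-minimal covers, we show that it is $\mathcal{NP}$-hard to find facets that together imply the Letchford–Souli inequality.

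**Keywords:** knapsack polytope; lifted cover inequalities; facets; computational complexity

## 1 Introduction

*Lifted cover inequalities* (LCIs), due to Balas [4] and Wolsey [22], are standard cutting planes for 0-1 linear programs. The known ways of computing them trade speed against strength. Letchford and Souli [18] improved Balas' procedure while keeping its $O(n\log c)$ running time, and they allowed non-minimal covers. Their inequality, however, can be dominated. Zemel's algorithm [23] always yields a facet, but it needs a minimal cover and $O(nc)$ time. We know of no better general bound for that task.

Our aim is to improve on both results. We present a procedure that accepts any cover and has the following properties.

- Its output is at least as strong as the inequality in Theorem 1 of [18], and none of its coefficients can be increased.
- Its output defines a facet whenever the cover is minimal.
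- A randomised implementation, whose output is always correct, takes $O(n\log c+c^{1.9996})$ expected time.
- For minimal covers, deterministic implementations take $O(n\log c)$ time if the weights are within a factor $O(n^{0.33})$ of each other, and with high probability if they are uniformly random.

Unlike Zemel's algorithm, the procedure chooses its own lifting order. The exponent $1.9996$ relies on a recent algorithm of Alman and Vassilevska Williams [2] and is of theoretical interest only.

Section 2 recalls earlier work. Section 3 contains the main theorem and the deterministic implementations, and Section 4 contains the subquadratic one. Section 5 shows that a general $O(n\log c)$ bound would give a near-linear knapsack algorithm, and that the facet guarantee cannot be extended to non-minimal covers.

We write $N=\{1,\dots,n\}$ and $v(X)=\sum_{j\in X}v_j$. As usual in this area, arithmetic operations and comparisons have unit cost.

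## 2 Literature Review

### 2.1 Covers and lifting

Consider a constraint $a^Tx\le b$ with integer weights $1\le a_j\le b$. The *knapsack polytope* is the convex hull of its 0-1 solutions, and it has dimension $n$. A set $X\subseteq N$ is *feasible* if $a(X)\le b$, and a *cover* otherwise. A cover is *minimal* if all its proper subsets are feasible.

Fix a cover $C$ and let $c=|C|\ge2$. We study valid inequalities
$$\alpha^Tx\le c-1.\tag{1}$$
If $\alpha_j=1$ for all $j\in C$, then (1) is a *simple* LCI. A set $X$ is *tight* if it is feasible and $\alpha(X)=c-1$. We call (1) *maximal* if no real vector $\alpha'\ge\alpha$ other than $\alpha$ gives a valid inequality with the same right-hand side.

Let $\ell_1\ge\dots\ge\ell_c$ be the weights in $C$, and let $S(r)=\ell_1+\dots+\ell_r$. For $j\notin C$, define $\lambda_j$ by $S(\lambda_j)\le a_j<S(\lambda_j+1)$. These are the coefficients of Balas [4]. Balas and Zemel [5] proved that, if $C$ is minimal, every facet-defining simple LCI satisfies
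$$\lambda_j\le\alpha_j\le\lambda_j+1\qquad(j\notin C).\tag{2}$$

### 2.2 The procedure of Letchford and Souli

Define $\bar a$ by $\sum_{j\in C}\min\{a_j,\bar a\}=b$. Let $C^-=\{j\in C:a_j\le\bar a\}$ and $S^-(r)=\sum_{i\le r}\min\{\ell_i,\bar a\}$. Set $\gamma_j=1$ for $j\in C^-$. For all other $j$, define the integer $\gamma_j$ by $S^-(\gamma_j)<a_j\le S^-(\gamma_j+1)$. Theorem 1 of [18] states that
$$\gamma^Tx\le c-1\tag{3}$$
is valid and at least as strong as Balas' inequality. It can be computed in $O(n\log c)$ time. Note that $0\le\gamma_j\le c-1$ for all $j$, and that $\gamma_j\ge1$ on $C$.

### 2.3 Other work on lifting

Fast procedures giving fractional coefficients appear in Gu *et al.* [11], in Section 4 of [18] and in Prasad *et al.* [21]. None always yields a facet, although [21] gives sufficient conditions.

Facet-defining simple LCIs with integer coefficients are characterised in [5, 19]. Hojny and Roy [13] use this characterisation for knapsacks with few distinct weights. Kianfar *et al.* [17] generate one facet very quickly, but not from a given cover. Recognising valid simple LCIs is co-$\mathcal{NP}$-complete [12], and computing an LCI for a prescribed sequence of up- and down-lifting steps is $\mathcal{NP}$-hard [8].

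### 2.4 Knapsack algorithms

Given $\alpha\in\mathbb Z_+^n$ and $A\subseteq N$, let
$$T_A(r)=\min\{a(X):X\subseteq A,\ \alpha(X)\ge r\},$$
with $\min\emptyset=\infty$. We call $T_A(0),\dots,T_A(c)$ the *table* of $A$. Tables of this kind underlie Zemel's algorithm. Inequality (1) is valid if and only if $T_N(c)>b$.

The *convolution* of sequences $f$ and $g$ is the sequence $r\mapsto\min_s\{f(s)+g(r-s)\}$. The table of a disjoint union is the convolution of the two tables. In computations, $\infty$ is represented by a sufficiently large number. We use three known results.

**Fact 1** ([3, 16], using [1]). Let $B$ be disjoint from $A$, and suppose that all items in $B$ have the same coefficient. Given the table of $A$ and the (at most) $c$ lightest items of $B$ in sorted order, the table of $A\cup B$ can be computed in $O(c)$ time.

**Fact 2** (Jin [14, Corollary 1.2]; see also [7]). A 0-1 knapsack problem with $m$ items and integer profits at most $d$ can be solved deterministically in $O(m+d^2\log^4d)$ time.

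**Fact 3** ([2, Theorem 2] and [6]). The $(\min,+)$-product of two real $m\times m$ matrices can be computed by a Las Vegas algorithm in $O(m^{2.998})$ expected time. A convolution of length $L$ reduces to $O(\sqrt L)$ such products with $m=O(\sqrt L)$, and so takes $O(L^{1.999})$ expected time.

## 3 The New Procedure and Its Analysis

Rank the items from lightest to heaviest, breaking ties in a fixed way. *Class $p$* means the set of items whose current coefficient is $p$.

### 3.1 The procedure

The procedure makes one pass through the possible coefficient values.

**Algorithm 1: Lifting by classes**

> **input:** weights $a$, capacity $b$, cover $C$
> Set $\alpha:=\gamma$;
> **for** $p=1,\dots,c-1$ **do** (*stage $p$*)
> > Find the largest $t\ge0$ such that (1) stays valid when the $t$ heaviest items of class $p-1$ are given the coefficient $p$;
> > Move those $t$ items to class $p$;
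>
> **end**
> **output:** inequality (1)

**Theorem 1** *Let $C$ be any cover. Let $\alpha$ be the output of Algorithm 1, and let $\Delta=\max_j\alpha_j$.*

*(a) Inequality (1) is valid and maximal, and $\alpha\ge\gamma$.*

*(b) If $C$ is minimal, then (1) is a facet-defining simple LCI.*

*(c) The algorithm has deterministic implementations with running times $O((n+c\Delta)\log c)$ and $O(n\log c+\Delta^3\log^5c)$.*

*(d) It has a Las Vegas implementation with expected running time $O(n\log c+c^{1.9996})$.*

**Example 1.** Let $a=(28,27,17,10,10,10,10,5)$, $b=36$ and $C=\{4,5,6,7\}$. Then $\bar a=9$ and $\gamma=(3,2,1,1,1,1,1,0)$. Stage 1 changes nothing, stage 2 moves item 3, and stage 3 moves item 2. We obtain the facet-defining inequality
$$3x_1+3x_2+2x_3+x_4+\dots+x_7\le3.$$
For comparison, the first three coefficients are $(3,\frac52,1)$ with Theorem 2 of [18], $(\frac52,\frac94,\frac54)$ with [11], and $(\frac52,\frac52,\frac32)$ with the piecewise-constant lifting of [21]. In general, our inequality can be incomparable with these fractional ones. □

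### 3.2 Strength of the inequality

**Proof of Theorem 1(a).** Validity and $\alpha\ge\gamma$ hold by construction. For maximality, it suffices to show that every item $j$ lies in a tight set. If $\alpha_j=c-1$, take $\{j\}$.

Otherwise, let $p=\alpha_j+1$. Item $j$ was in class $p-1$ during stage $p$ and was not moved. Let $i$ be the heaviest such item, and let $\alpha'$ be the vector just after that stage. Moving $i$ as well would have destroyed validity. Hence some feasible set $X\ni i$ has $\alpha'(X)=c-1$. If $j\notin X$, replace $i$ by $j$. This preserves both feasibility and $\alpha'(X)$. Since $\alpha\ge\alpha'$ and (1) is valid, $X$ is still tight at the end. □

Part (b) is closely related to the characterisations in [5, 19]. We include a direct proof.

**Proof of Theorem 1(b).** The $c$ sets $C\setminus\{i\}$, $i\in C$, are feasible, and $\alpha\ge1$ on $C$. Hence $\alpha=1$ on $C$, and these sets are tight.

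Let $E=\{j\notin C:a_j<S(\alpha_j)\}$. For $j\in E$, take $j$ together with the $c-1-\alpha_j$ lightest items of $C$. This set is tight, because its weight is
$$a_j+a(C)-S(\alpha_j+1)<a(C)-\ell_{\alpha_j+1}\le b.$$

For $j\notin C\cup E$, take a tight set $X\ni j$. Suppose that $X$ contains another item $i\notin C\cup E$. Since $|X\cap C|\le c-1-\alpha_i$, we can replace $i$ by $\alpha_i$ unused items of $C$. These weigh at most $S(\alpha_i)\le a_i$ in total, so the set stays tight. Repeating this step gives a tight subset of $C\cup E\cup\{j\}$ that contains $j$.

We now have $n$ tight sets. Their incidence matrix is block triangular. One diagonal block is the all-ones matrix of order $c$ minus the identity, and the others are identity matrices. The matrix is therefore non-singular, and (1) defines a facet. □

### 3.3 Two deterministic implementations

We carry out stage $p$ by binary search on a threshold $\theta\in\{1,\dots,n+1\}$. A *test* tentatively moves the items of class $p-1$ that have rank at least $\theta$, and checks validity. Each stage needs $O(\log n)$ tests. We stop once $p-1$ exceeds every coefficient, so there are at most $\Delta+1$ stages.

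The coefficients $\gamma_j$ are non-decreasing in rank on $C^-$, and also on $N\setminus C^-$. Every move preserves this. Thus each class is the union of an interval from each of these two sorted lists, and a move only shifts end points.

If $n\le c^3$, we sort all items in $O(n\log c)$ time. The $k$ lightest items of any class can then be read in $O(k)$ time.

**Proposition 1** *Algorithm 1 can be implemented in $O((n+c\Delta)\log c)$ time.*

**Proof.** Suppose first that $n\le c^3$. During stage $p$, the items with coefficient above $p$ are exactly those with $\gamma_j>p$. By Fact 1, their tables can be precomputed for all $p$ in $O(c\Delta)$ time. The classes below $p-1$ are final, and we maintain the table of their union in $O(c)$ time per stage.

In a test, we add the two tentative classes $p-1$ and $p$ to the former table, using Fact 1. Then $T_N(c)$ is a single entry of the convolution of the result with the latter table. So a test takes $O(c)$ time, and the bound follows.

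If $n>c^3$, we sort lazily, in the manner of Karp *et al.* [15]. We sort $C^-$ in full. The other members of a class are the items outside $C^-$ whose ranks lie in some interval. The initial intervals are found by counting, in $O(n\log c)$ time. The $c$ lightest items of a class lie in $C^-$ or among the first $2c$ ranks of its interval. Hence we only need items whose rank is within $2c$ of an initial end point or of a tested threshold.

Form a binary tree by repeatedly halving the range of ranks. To retrieve an item of given rank, descend from the root. At the first visit to a node, split its items at their median, in linear time.

In one binary search, all thresholds after the $d$-th lie in a range of length $O(n/2^d+1)$. So each stage visits $O(c(d+1))$ nodes of depth $d$, and the initial end points account for $O(c^2)$ more in total. The splitting time is therefore of order
$$\sum_{d\ge0}\min\{n,\ c^2(d+1)n/2^d\}=O(n\log c).$$
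The remaining work is $O(c^2\log^2n)=O(n)$. □

For $n>c^3$, Proposition 1 already gives $O(n\log c)$. In the other two implementations we may thus assume that $n\le c^3$ and that the items are sorted.

**Proposition 2** *Algorithm 1 can be implemented in $O(n\log c+\Delta^3\log^5c)$ time.*

**Proof.** We use the proximity argument of [10, 20]. Consider a test, and let $d\le\Delta+1$ be the largest tentative coefficient. Ignore class 0. The other items form at most $2d$ *runs*, each an interval of one of the two lists with a constant coefficient.

Order these items by increasing $a_j/\alpha_j$, breaking ties by rank. Let $G$ be the shortest prefix with $\alpha(G)\ge c$, which exists because $\alpha(C)\ge c$. The total coefficient preceding a given item can be found by one binary search in each run. Hence the end of $G$ can be located in every run in $O(d^2\log^2c)$ total time.

Among the minimum-weight sets $X$ with $\alpha(X)\ge c$, choose one that minimises $|X\triangle G|$. We may assume that $X$ meets each run in a prefix. Both $\alpha(X)$ and $\alpha(G)$ lie in $[c,c+d)$.

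We claim that $|X\triangle G|<2d$. Give the items of $X\setminus G$ the value $\alpha_j$, and those of $G\setminus X$ the value $-\alpha_j$. List them so that, while both signs remain, a negative value is taken exactly when the partial sum is positive. All partial sums then lie in $(-d,d]$.

If there were $2d$ or more values, two partial sums would coincide. This would give non-empty sets $A\subseteq X\setminus G$ and $B\subseteq G\setminus X$ with $\alpha(A)=\alpha(B)$. By the ordering, $a(B)\le a(A)$. Exchanging $A$ for $B$ would then contradict the choice of $X$. This proves the claim.

So, in each run, all but the $4d$ items nearest the end of $G$ can be fixed as in $G$. The fixed weight is obtained from prefix sums. What remains is a knapsack problem with $O(d^2)$ items and profits at most $d$. By Fact 2, the test takes $O(d^2\log^4c)$ time. There are $O(\Delta\log c)$ tests. □

This proves Theorem 1(c). It follows that facets often cost no more, asymptotically, than inequality (3).

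**Corollary 1** *For a minimal cover, a facet-defining inequality at least as strong as (3) can be computed deterministically in $O(n\log c)$ time in the following cases.*

*(i) The ratio of the largest weight to the smallest is $O(n^{0.33})$.*

*(ii) The weights are independent and uniform on $\{1,\dots,M\}$, for any $M$. Here the bound holds with probability $1-e^{-\Omega(\sqrt n)}$, simultaneously for all $b\ge\max_ja_j$ and all minimal covers.*

**Proof.** By (2),
$$(\Delta-1)\,a(C)/c\ \le\ S(\Delta-1)\ \le\ \max_ja_j.$$
In case (i), this gives $\Delta=O(n^{0.33})$, and Proposition 2 applies.

In case (ii), the expected number of weights below $rM/(2n)$ is at most $r/2$. By Chernoff's bound, with the stated probability, the $r$-th smallest weight is at least $rM/(2n)$ for every $r\ge\sqrt n/2$. If $c>\sqrt n$, it follows that $a(C)\ge c^2M/(8n)$, and so $c(\Delta-1)\le8n$. If $c\le\sqrt n$, then $c\Delta\le n$ anyway. Now apply Proposition 1. □

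## 4 Additional Speed-Up Via Convolution

A single knapsack problem is known to reduce to convolution [9]. Algorithm 1, however, may solve more than $c$ of them, each depending on earlier answers. We share the work by observing that a narrow range of large coefficients interacts with few table entries.

**Proposition 3** *Suppose that convolutions of length $L$ can be computed in $O(L^{2-\epsilon})$ (expected) time, for a fixed $0<\epsilon<1$. Then Algorithm 1 can be implemented in $O(n\log c+c^{2-\epsilon/2}\log c)$ (expected) time.*

**Proof.** We may assume that $c$ is large. Define
$$u_0=\lceil c^{1-\epsilon/2}\rceil,\qquad u_{k+1}=\min\{c-1,\ u_k+\lfloor u_k^2/c\rfloor\},$$
stopping at $c-1$. *Block $k$* consists of stages $u_k+1,\dots,u_{k+1}$. These stages involve only the items with coefficients in $[u_k,u_{k+1}]$. Except in the last block, $1/u_k-1/u_{k+1}\ge1/(4c)$. So there are $O(c^{\epsilon/2})$ blocks.

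*Local tables.* Fix a block and let $q=\lceil c/u_k\rceil$. Note that $q^2(u_{k+1}-u_k)\le4c$. For an integer interval $I=[u,v]\subseteq[u_k,u_{k+1}]$ of width $w=v-u\ge1$, let
$$G(I)=\{(m,r)\in\mathbb Z^2:0\le m\le q,\ mu\le r\le mv\}.$$
For a union $A$ of classes with coefficients in $I$, and for any $B\subseteq N$, define on $G(I)$
$$U_A(m,r)=\min\{a(X):X\subseteq A,\ |X|=m,\ \alpha(X)=r\},\qquad V_B(m,r)=T_B(c-r).$$
Let $A'$ be another such union. If $A'$ and $B$ are each disjoint from $A$, then
$$U_{A\cup A'}(y)=\min_{y'}\{U_A(y')+U_{A'}(y-y')\},\tag{4}$$
$$V_{A\cup B}(y)=\min_{y'}\{U_A(y')+V_B(y+y')\},\tag{5}$$
where all arguments are restricted to $G(I)$.

Equation (4) is immediate. For (5), let $y=(m,r)$. Any $q-m$ items of $A$ have total coefficient at least $(q-m)u\ge c-r$. So a lightest set with total coefficient at least $c-r$ uses at most $q-m$ items of $A$, and the restriction loses nothing.

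The map $(m,r)\mapsto(2qw+1)m+(r-mu)$ is additive, and it is injective on $G(I)+G(I)$. Hence (4) is a convolution of length $O(q^2w)$. So is (5), after reversing one sequence.

If $w=1$, we can compute $U_A$ in $O(q^2)$ time from the $q$ lightest items of at most two classes. In general, we halve $I$ recursively and use (4). Since $2-\epsilon>1$, this takes $O((q^2w)^{2-\epsilon})$ time. The ordinary table of $A$ can be read from $U_A$ in $O(c)$ further time, because its entries use at most $q$ items.

*One block.* We give a recursive routine that performs stages $u+1,\dots,v$. It is supplied with $V_B$ on $G(I)$, where $B$ is the set of items with coefficients outside $I$. These stages do not change $B$ or its coefficients.

If $w=1$, there is a single stage. By (5), each test can evaluate $T_N(c)=V_N(0,0)$ in $O(q^2)$ time. If $w>1$, let $z=\lfloor(u+v)/2\rfloor$ and proceed as follows.

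1. Let $A$ consist of the items with coefficients in $(z,v]$. Compute $U_A$, then $V_{A\cup B}$, and recurse on $[u,z]$.
2. Let $A'$ consist of the items that now have coefficients in $[u,z)$. Compute $U_{A'}$, then $V_{A'\cup B}$, and recurse on $[z,v]$.

The routine takes $O((q^2w)^{2-\epsilon}+q^2w\log c)$ time. For a whole block, this is $O(c^{2-\epsilon})$.

*All stages.* First compute the tables of the sets $H_k=\{j:\gamma_j>u_k\}$, in decreasing order of $k$. Each needs one local table and one convolution of length $c+1$.

Next, perform stages $1,\dots,u_0$ as in Proposition 1, starting the precomputation from the table of $H_0$. This takes $O(u_0c\log c)$ time.

Finally, process the blocks in order. Before block $k$, let $L_k$ be the set of items with coefficients below $u_k$. The table of $L_0$ is already available. Convolving the tables of $L_k$ and $H_{k+1}$ supplies $V_B$ for block $k$. After the block, one local table and one convolution give the table of $L_{k+1}$.

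Apart from sorting and computing $\gamma$, the total time is $O(u_0c\log c+c^{\epsilon/2}c^{2-\epsilon})$, as required. □

By Fact 3 we can take $\epsilon=0.001$, which proves Theorem 1(d). Any better exponent for convolution improves the bound accordingly.

## 5 Limits to Further Improvement

### 5.1 Running time

Extending Corollary 1 to all minimal covers would require a knapsack algorithm far faster than any we know of.

**Proposition 4** *Suppose that some facet-defining simple LCI can be computed from any given minimal cover in $O(n\log c)$ time. Then the decision version of the 0-1 knapsack problem, with $m$ items, integer data and capacity $t\ge2$, can be solved in $O((m+t)\log t)$ time.*

**Proof.** Given positive sizes $p_j$ and values $v_j$, we ask whether some set $Q$ has $p(Q)\le t$ and $v(Q)\ge V$. After trivial preprocessing, $p_j<t$ and $v_j<V$ for all $j$.

Let $K=V+\sum_jv_j$ and $b=tK-V$. Take a minimal cover $C$ of $t$ items of weight $K$, and add $m$ items with weights $p_jK-v_j$. Consider the inequality
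$$x(C)+\sum_jp_jx_j\le t-1.\tag{6}$$
Item $j$ fits together with $t-1-p_j$ items of $C$. So every valid simple LCI has $\alpha_j\le p_j$. It follows that the computed facet is (6) if and only if (6) is valid.

A set $Q$ together with $k$ items of $C$ has weight $(k+p(Q))K-v(Q)$. It is feasible and violates (6) exactly when $k+p(Q)=t$ and $v(Q)\ge V$. Thus (6) is invalid exactly when the answer is yes. □

### 5.2 Non-minimal covers

Theorem 1(b) fails without minimality, whatever procedure is used.

**Example 2.** Let $a=(3,2,2,2)$, $b=5$ and $C=N$. Then (3) is $2x_1+x_2+x_3+x_4\le3$. The sets $\{1,j\}$, $j\ne1$, are tight, so this inequality is maximal. Yet it is the sum of the valid inequalities $x_1\le1$ and $x(N)\le2$. □

One might still hope to replace (3) by several facets that together imply it. This too is out of reach.

**Theorem 2** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm can take an arbitrary knapsack constraint and cover, and return facet-defining inequalities that together imply (3) over $\mathbb R^n$.*

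**Proof.** We reduce from PARTITION: given positive integers $s_1,\dots,s_m$ with sum $2t$, is there a set $I$ with $s(I)=t$? We construct a knapsack constraint and a cover with two properties.

- **(A)** Inequality (3) defines a face of dimension $n-2$, on which $a^Tx=b-1$.
- **(B)** Some set has weight exactly $b$ if and only if the answer is yes.

These suffice. By Farkas' lemma, a list of facets implying (3) expresses it as a non-negative combination of facets containing that face. Exactly two facets contain the face. Both must be in the list, since (3) does not itself define a facet.

If $a^Tx\le b-1$ is valid, then by (A) it is a non-negative combination of those two facets, so the list implies it. If it is invalid, the list cannot imply it. By (B), one linear program then decides the instance.

*Values.* Let $D$ be the least power of two with $D\ge100t$. Set
$$B_l=D^{2l}\ \ (l=1,\dots,7),\qquad W=D^{15},\qquad\sigma=t(B_1+\dots+B_7),\qquad v^*=1-\sigma.$$
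Let $\mathcal V$ consist of the following even numbers and their negatives:

1. the number $0$ and the powers $2,4,8,\dots,W$;
2. the numbers $(s\bmod2^i)B_l$, for $s\in\{s_1,\dots,s_m,2t\}$, $i\ge1$ and $1\le l\le7$;
3. the numbers $2t(B_1+\dots+B_l)$, for $1\le l\le7$, and $2\sigma-2=-2v^*$.

The set $\mathcal V$ has polynomial size, and $\mathcal V\cup\{v^*\}\subseteq[-W,W]$. Moreover, $\mathcal V$ can be listed, starting with $0$ and $2$, so that each later member is the negative of an earlier one or the sum of two (possibly equal) earlier ones.

Let $k=3m$. Let $\pi$ be the least prime that divides neither $k(12Wk+1)$ nor any non-zero number of the form
$$(4W+v_1)+\dots+(4W+v_i)-12W,\qquad 1\le i\le4,\quad v_1,\dots,v_i\in\mathcal V\cup\{v^*\}.$$
The product of all these numbers has polynomially many bits. So $\pi$ is polynomially bounded and can be found by trial. Choose integers $h$ and $H$ with $0<h<\pi$, $4k\pi\le H<(4k+1)\pi$ and
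$$h(12Wk+1)\equiv-k,\qquad H\equiv hW\pmod\pi.$$
Set $R=12H$ and $b=12W(R+1)+1$.

*Items.* Each item $j$ has an integer *type* $(g_j,v_j)$ with $g_j\equiv hv_j\pmod\pi$. We put
$$p_j=4H+g_j,\qquad r_j=4W+v_j,\qquad a_j=12Wp_j+r_j.$$
Thus $p_j\equiv hr_j\pmod\pi$ and $3W\le r_j\le5W$. There are three kinds of item.

- *Ordinary:* $R+1$ copies of every type $(g,v)$ with $v\in\mathcal V$ and $|g|\le2H$.
- *Special:* three copies of the type $\tau^*=(g^*,v^*)$ with $0\le g^*<\pi$.
- *Small:* one item with $v_j=s_iB_l$ for each $i$ and $l$, and $3k$ items with $v_j=0$. In each case, $g_j$ is chosen so that $\pi\le p_j<2\pi$.

The number of items is polynomial, and all weights lie in $[1,b]$.

Let $C$ be the $c=R+1$ ordinary items of type $(0,0)$. We have $b/c=12W+1/c$ and $1\le p_j<c$. Hence
$$p_j\,b/c<a_j\le(p_j+1)\,b/c\qquad\text{for all }j.$$
It follows that $C$ is a cover, $\bar a=b/c$, $C^-=\emptyset$ and $\gamma=p$. So (3) reads $p^Tx\le R$.

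*Proof of (A).* A tight set $X$ has $p(X)=R$ and $r(X)\le12W+1$, so $|X|\le4$. Also $hr(X)\equiv R\equiv12hW\pmod\pi$. The choice of $\pi$ then forces $r(X)=12W$. The tight sets are therefore exactly the solutions of
$$p(X)=R,\qquad r(X)=12W,\tag{7}$$
and each has weight $b-1$. In particular, three items whose types sum to $(0,0)$ form a tight set. So do four items of type $(-H,-W)$.

Suppose that $z(X)=z_0$ for every tight set $X$. We show that this equation is a linear combination of the two in (7).

Copies of an ordinary type $\tau$ can be exchanged in a triple of types $\tau,-\tau,(0,0)$. Special items can be exchanged in a triple of types $\tau^*,\tau^*,-2\tau^*$. So copies of the same ordinary or special type have the same $z$-value. Choose $\xi$ and $\eta$ so that
$$\delta_j=z_j-z_0/3-\xi g_j-\eta v_j$$
vanishes on the ordinary types $(\pi,0)$ and $(2h,2)$.

Now $\delta$ sums to zero over any three items whose types sum to $(0,0)$. On ordinary types, this gives $\delta(0,0)=0$ and $\delta(-\tau)=-\delta(\tau)$. It also gives $\delta(\tau+\tau')=\delta(\tau)+\delta(\tau')$ whenever all three types are ordinary.

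Since $\delta(\pi,0)=0$, the value $\delta(g,v)$ of an ordinary type depends only on $v$. Using representatives with $0\le g<\pi$, and following the listing of $\mathcal V$, we find that $\delta$ vanishes on all ordinary items. The triple $\tau^*,\tau^*,-2\tau^*$ shows that it vanishes on the special items.

Next, let $g_0$ be the largest multiple of $\pi$ not exceeding $2H$. For a small item of type $(g,v)$, we have $2H-2\pi<-g-g_0<2H$. Thus $(-g-g_0,-v)$ and $(g_0,0)$ are ordinary types, and $\delta$ vanishes on the small item too.

Finally, four items of type $(-H,-W)$ give $z_0=12(\xi H+\eta W)$. Hence $z=\xi p+\eta r$ and $z_0=\xi R+12\eta W$, as claimed. The types $(0,0)$ and $(\pi,0)$ show that $p$ and $r$ are linearly independent. This proves (A).

*Proof of (B).* Suppose that $s(I)=t$. Take the small items with values $s_iB_l$, for $i\in I$ and all $l$. Add small items of value zero to obtain a set $Y$ of $3k$ items. Then $v(Y)=\sigma$, and
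$$p(Y)+g^*\equiv h(12Wk+\sigma+v^*)\equiv-k\pmod\pi.$$
So $g'=-k-p(Y)-g^*$ is a multiple of $\pi$, and $|g'|\le8k\pi\le2H$. Add to $Y$ one special item and two ordinary items, of types $(g',0)$ and $(0,0)$. The resulting set $X$ has $3k+3$ items, with $p(X)=R-k$ and $v(X)=1$. Its weight is
$$12W(R-k)+4W(3k+3)+1=b.$$

Conversely, suppose that $a(X)=b$. Then $v(X)\equiv1\pmod W$. Since $v^*$ is the only odd value, $X$ contains one or three special items. Since (3) is valid and ordinary items have $p_j\ge R/6$, it contains at most six ordinary items.

The seven open intervals $(B_l/D,\,DB_l)$ are disjoint. So we can choose $l$ such that no ordinary item of $X$ with a value from list 1 or 2 has $|v_j|$ in the $l$-th interval. Modulo $DB_l$, each of the following then holds up to an error of absolute value at most $B_l/D$.

- An ordinary item of $X$ from list 1 or 2 contributes $0$ to $v(X)$.
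- An ordinary item from list 3 contributes $0$ or $\pm2tB_l$.
- A special item contributes $-tB_l$.
- The small items together contribute $s(I)B_l$, where $I$ is the set of indices $i$ whose small item of value $s_iB_l$ lies in $X$.

The error bounds use $2t(B_1+\dots+B_{l-1})+2\le B_l/D$. Since $DB_l$ divides $W$, we obtain
$$(s(I)+\kappa t)B_l+e-1\equiv0\pmod{DB_l},$$
where $\kappa$ is odd, $|\kappa|\le15$ and $|e|\le10B_l/D$.

The left-hand side has absolute value less than $18tB_l<DB_l$, so it is zero. As $|e-1|<B_l$, it follows that $s(I)=-\kappa t$. The only odd multiple of $t$ in $[0,2t]$ is $t$ itself. Hence $s(I)=t$. □
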